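# Tail-Risk-Safe Monte Carlo Tree Search at Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that limits only its mean cost can still suffer rare, severe losses. Zhang, Ghosh and Lan therefore studied Monte Carlo Tree Search (MCTS) under $K$ Conditional Value-at-Risk (CVaR) constraints at level $\alpha$. Their results certify a policy whose empirical CVaR is already safe, and bound regret on a fixed instance. We determine the worst-case cost of the search itself. First, we give an algorithm, Mix-MCTS. On a search graph with $M$ edges, its $T$ rollouts have regret $\tilde O(\sqrt{KMT})$ and total CVaR violation $\tilde O(\sqrt{KMT/(1-\alpha)})$. These bounds have no lower-order terms, allow no cancellation between rollouts, and need no gap, density or Slater assumption. On trees with deterministic edge rewards and costs, the factor $K$ disappears. Second, we prove lower bounds that match up to logarithms on trees, and up to logarithms and $K^{o(1)}$ in general. Thus checking $K$ tail constraints takes a number of rollouts logarithmic in $K$, but finding a policy that meets them can take a number almost linear in $K$.

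## 1 Introduction

MCTS plans by repeatedly simulating from a root state and directing later simulations toward promising actions. In safety-critical tasks a good mean return is not enough, because the worst outcomes must also be acceptable. A standard formulation bounds the CVaR of each cumulative cost, that is, its mean over the worst fraction $q=1-\alpha$ of outcomes.

Zhang, Ghosh and Lan [1] introduced CVaR-MCTS for this problem. Their PAC theorem certifies an empirically safe policy to accuracy $\epsilon$ after $O(\ln(K/\delta)/(q^2\epsilon^2))$ visits to each node. They also state a regret bound $c\sqrt{T\ln T}$ with $c$ linear in $K$. Its proof absorbs a sum of inverse squared gaps by taking $T$ large, so the bound is not uniform over instances. Their regret also lets unsafe, high-reward rollouts offset poor ones, and the violation accumulated during the search is not bounded. This leaves the question: *What regret and tail-risk violation can a search guarantee simultaneously, on every instance?*

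**First**, we introduce Mix-MCTS. It replaces the Lagrangian update by an optimistic linear program over mixtures of greedy policies. Its regret is $\tilde O(\sqrt{DT})$ and its violation is $\tilde O(\sqrt{DT/q})$. Here $D\le (K+1)M$ always, and $D\le 2M$ on trees with deterministic edge rewards and costs. The dependence on $T$ is $\sqrt{T\ln T}$, as in [1]. As a consequence, $\tilde O(D/(q\epsilon^2))$ rollouts suffice to *find* an $\epsilon$-safe, $\epsilon$-optimal policy.

**Second**, we show that the exponents of $K$, $M$, $T$ and $q$ cannot be improved. The new part is the exponent of $K$. CVaR constraints can force a policy to make the same choices on different histories. Combined with a locally decodable code, this makes the planner solve an estimation problem of dimension proportional to $K$ for each root action.

In summary, with totals normalized to $[0,1]$ and logarithms omitted, the violation rates are:

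| Search graph | Upper bound | Lower bound |
|---|---|---|
| Tree, deterministic edge rewards and costs | $\sqrt{MT/q}$ | $\sqrt{MT/q}$ |
| Paths may merge, arbitrary outcome laws | $\sqrt{KMT/q}$ | $K^{-o(1)}\sqrt{KMT/q}$ |

## 2 Background

**Safe RL.** For expected-cost constraints, Efroni et al. [2] bound regret and violation without cancellation, using optimistic linear programs. Liu et al. [3] give near-optimal online sample complexity, and Zhou [4] treats linear models without strict feasibility. The minimum of the number of objectives and the number of states appears in the bounds of [5], and our $D$ is an analogue of it. For an entropic risk constraint, Ghosh and Moharrami [6] obtain regret and violation of order $T^{3/4}$. We know of no earlier minimax rates under CVaR constraints.

For an *unconstrained* CVaR objective with $S$ states, $A$ actions and horizon $H$, Wang et al. [7] prove a lower bound of order $\sqrt{SAT/q}$ and attain it under a density assumption. Chen [8] removes that assumption and obtains
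$$\tilde O\Big(\sqrt{SAT/q}+(SAHT^{1/4}+S^2AH)/q\Big).$$
On the depth-indexed models used in search, $SA=M$, and the case $K=0$ of our Theorem 2 removes both additive terms. Those papers also exploit kernels shared across depths, which we do not.

Our upper bound borrows several ideas: state augmentation [9], rounding of rewards [7], the bound of order $q$ on the variance of the shortfall [7, 8], and the doubling batches and union bound over "profiles" of Zhang, Chen, Lee and Du [10]. Our lower bound uses moment matching for $\ell_1$-norm estimation [11], line decoding of Reed–Muller codes [12], and the device of entering a hard instance with probability of order $q$, as in [13].

**Constrained MCTS.** The closest work is [1]. Recent guarantees for risk-aware tree search cover entropic risk [14] and nested CVaR [15]. Both concern unconstrained objectives.

## 3 Preliminaries

**CMDP.** The finite state set is divided into nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and there is a terminal state $\bot$. An *edge* is a state–action pair $e$. There are $M\ge2$ edges, and $H\le M$. Playing $e$ in layer $h$ produces an independent outcome $(x,s')$ from an unknown law $P_e$. Here $s'\in\mathcal S_{h+1}\cup\{\bot\}$, with $\mathcal S_{H+1}=\emptyset$, and $x\in[0,1]^{K+1}$ lists a reward $x_0$ and costs $x_1,\dots,x_K$. The components may be dependent and continuous.

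A *rollout* runs a policy from $s_1$ to $\bot$. Policies may be randomized and history-dependent. We assume that under every policy the total reward $R$ and each total cost $C^{(k)}$ lie in $[0,1]$. For per-step values in $[0,1]$, as in [1], multiply our regret and violation upper bounds by $H$. Discounting can be absorbed into the rewards.

The planner knows the edges, and a bound $B_e\in\mathbb N\cup\{\infty\}$ on the support size of each $P_e$. Put
$$d_e=\min\{K+1,B_e\},\qquad D=\sum_e d_e\le (K+1)M .$$
If the graph is a known tree and $x$ is a function of the edge, we may take $B_e$ to be one plus the number of children of $e$. Then $D\le 2M$.

**CVaR.** For $Z\in[0,1]$ and $q=1-\alpha\in(0,1]$, the Rockafellar–Uryasev formula [16] reads
$$\operatorname{CVaR}_\alpha(Z)=\min_{b\in[0,1]}\big\{b+q^{-1}\mathbb E(Z-b)_+\big\}.\tag{1}$$
If $Z$ takes finitely many values, one of them is a minimizer.

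Set $Z_0=1-R$ and $Z_k=C^{(k)}$. Let $q_k=q$ for $k\ge1$, and let $q_0\in(0,1]$ be arbitrary. Write $\rho_k(\pi)=\operatorname{CVaR}_{1-q_k}(Z_k)$ under $\pi$. Given thresholds $\tau_1,\dots,\tau_K\in[0,1]$, the problem is
$$\tau_0:=\inf\{\rho_0(\pi):\ \rho_k(\pi)\le\tau_k,\ k=1,\dots,K\}.\tag{2}$$
We assume only that (2) is feasible. For $q_0=1$ it is the problem of [1], with optimal expected reward $J^\star=1-\tau_0$. Smaller $q_0$ gives a CVaR objective. Define
$$\operatorname{reg}(\pi)=[\rho_0(\pi)-\tau_0]_+,\qquad \operatorname{vio}(\pi)=\max_{k\ge1}[\rho_k(\pi)-\tau_k]_+ ,$$
with $\operatorname{vio}=0$ if $K=0$. The letters $C,c_0,c_1,c_2$ denote universal constants. All theorems are proved in the appendix.

### 3.1 Mix-MCTS

Fix $T\ge1$ and $\delta\in(0,1)$. Put $\Lambda=\ln(2MT/\delta)$, $\ell_k=\lceil\log_2(2M/q_k)\rceil$, and
$$\eta_k=\min\Big\{\frac16,\sqrt{\frac{D\Lambda\ell_k}{q_kT}}\Big\},\qquad \xi_k=2\eta_k+\frac5{q_kT},\qquad \phi_k(z)=\min\Big\{1,\frac{2z}{\eta_k},2\sqrt z\Big\}.$$
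Let $\mathbb G$ be the set of multiples of $1/(MT)$ in $[0,1]$. A *model* assigns to each edge an outcome law and a bonus vector $\beta(e)\in\mathbb G^{K+1}$.

**Empirical model.** Batch $i\ge0$ of edge $e$ consists of its outcomes numbered $2^i,\dots,2^{i+1}-1$. Let $n_e$ be the size of the latest complete batch, and $\hat P_e$ its empirical law. The bonus $\beta_k(e)$ is $\phi_k(L_e/n_e)$ rounded up to $\mathbb G$, where $L_e=c_0d_e\Lambda$. An untried edge has $n_e=0$. In the empirical model it leads to $\bot$ with $x=0$, and all its bonuses equal $1$. We write $\hat{\mathbb E}$ for expectation in this model.

**Ledger.** A rollout carries a ledger $\mathbf y=(y,u)\in\mathbb G^{K+1}\times\mathbb G^{K+1}$, initially zero. After edge $e$ yields $x$, the ledger becomes $\mathbf y\oplus(x,\beta(e))$. This operation adds $x$, rounded down to $\mathbb G$, to $y$, adds $\beta(e)$ to $u$, and truncates every coordinate at $1$. At termination put $\bar Z_0=1-y_0$ and $\bar Z_k=y_k$. Under the true laws, $|\bar Z_k-Z_k|\le1/T$. For $b\in\mathbb G$ define the terminal payoffs
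$$f_{k,b}=(\bar Z_k-b)_+,\qquad g_{k,b}=f_{k,b}-3u_k .$$

**Selection.** Let $\mathcal N$ be a $1/(4T)$-net in $\ell_1$ of the probability simplex on $\{0,\dots,K\}$, with $|\mathcal N|\le(9T)^{K+1}$. For $b\in\mathbb G^{K+1}$ and $\lambda\in\mathcal N$, the *greedy policy* $\pi_{b,\lambda}$ of a model minimizes the expectation of $\sum_k\lambda_kg_{k,b_k}$. It is computed by backward induction over all pairs $(s,\mathbf y)$, with a fixed rule for ties.

For a distribution $\mu$ on $\mathcal N$, the policy $\pi_{b,\mu}$ draws $\lambda\sim\mu$ once and follows $\pi_{b,\lambda}$. In the empirical model define
$$U_k(b,\mu)=b_k+q_k^{-1}\,\hat{\mathbb E}^{\pi_{b,\mu}}g_{k,b_k},$$
and solve
$$\min_{b,\mu}\ U_0(b,\mu)\quad\text{subject to}\quad U_k(b,\mu)\le\tau_k+\xi_k\quad(k=1,\dots,K).\tag{3}$$

> **Algorithm 1: Mix-MCTS.** For $t=1,\dots,T$:
>
> 1. **Select.** Solve (3) and set $\pi_t=\pi_{b,\mu}$. If (3) is infeasible, use any $(b,\mu)$.
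> 2. **Rollout.** Run $\pi_t$ from the root, keeping the ledger with the current bonuses.
> 3. **Backprop.** Store the outcomes. If a batch was completed, recompute the empirical model and its greedy policies.

For each $b$, problem (3) is a linear program. The total running time is $(MT)^{O(K+1)}$. Unlike UCT, the algorithm backs up values over the whole graph, although it does so only $O(M\log(2T))$ times.

**Theorem 1 (PAC safety and optimality).** *Let $\epsilon,\delta\in(0,1)$ and $q_*=\min_kq_k$. Mix-MCTS, followed by a validation step, uses at most*
$$\frac{CD}{q_*\epsilon^2}\,\ln^2\frac{2(K+1)M}{q_*\epsilon\delta}$$
*rollouts. With probability at least $1-\delta$ it returns a policy $\hat\pi$ with $\operatorname{vio}(\hat\pi)\le\epsilon$ and $\operatorname{reg}(\hat\pi)\le\epsilon$.*

Compared with Theorem 1 of [1], the factor $(1-\alpha)^{-2}$ becomes $(1-\alpha)^{-1}$. That rate was known for estimating a single CVaR [7]. Here it covers the entire adaptive search. We assume neither that every node is visited often nor that an empirically safe policy has been found.

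**Definition 1 (Regret and violation without cancellation).**
$$\mathcal R_T=\sum_{t=1}^T\operatorname{reg}(\pi_t),\qquad \mathcal V_T=\sum_{t=1}^T\operatorname{vio}(\pi_t).$$

**Theorem 2 (Regret and violation of Mix-MCTS).** *For every $T\ge1$, with probability at least $1-\delta$,*
$$\mathcal R_T\le C\sqrt{\frac{DT}{q_0}\,\ln\frac{2MT}{\delta}\,\ln\frac{2M}{q_0}},\qquad \mathcal V_T\le C\sqrt{\frac{DT}{q}\,\ln\frac{2MT}{\delta}\,\ln\frac{2M}{q}} .$$

This is our main result. For $q_0=1$ the regret bound does not depend on $\alpha$. When $D\le 2M$, neither bound depends on $K$, even logarithmically. For $q_0=1$, Azuma's inequality shows that the regret $\sum_t(J^\star-R_t)$ of [1] is at most $\mathcal R_T+\sqrt{T\ln(1/\delta)/2}$ with probability $1-\delta$, so the theorem bounds it too.

The main difficulty is that the solution of (3) depends on the data in every layer. The proof instead controls all greedy policies at once. Below any given edge, each of them depends only on deeper data. The resulting error bounds are linear, so they pass to any data-dependent mixture.

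### 3.2 W-Mix-MCTS

Robustness to distribution shift, the purpose of W-MCTS in [1], needs no further analysis. Let $\rho_k^{W}(\pi)$ be the largest $\operatorname{CVaR}_\alpha$ among laws on $\mathbb R$ within first-order Wasserstein distance $\varepsilon_0$ of the law of $C^{(k)}$. It is standard that
$$\rho_k^W(\pi)=\rho_k(\pi)+\varepsilon_0/q .$$
The upper bound holds because $z\mapsto(z-b)_+$ is 1-Lipschitz. It is attained by moving the top mass $q$ upward by $\varepsilon_0/q$.

Let W-Mix-MCTS be Mix-MCTS with thresholds $\tau_k-\varepsilon_0/q$. If the constraints $\rho_k^W\le\tau_k$ are feasible, Theorems 1 and 2 hold for them unchanged, with regret measured against the best robustly feasible policy. Lowering the thresholds by a further $\epsilon$, if they remain feasible, makes the output of Theorem 1 exactly safe. It is then $\epsilon$-optimal among policies meeting the lowered thresholds.

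### 3.3 Lower Bounds

**Theorem 3 (Minimax lower bounds).** *For each $\kappa\in(0,1/2)$ there are $c_\kappa>0$ and $K_\kappa$ with the following property. Let $M\ge4$, and let an algorithm return $\hat\pi$ after at most $T$ rollouts. Each inequality below holds with probability at least $1/3$ on some feasible instance with $M$ edges.*

*(a) With $H=1$, and with $K=1$ and $K=0$ respectively,*
$$\operatorname{vio}(\hat\pi)\ge\tfrac1{32}\min\{1,\sqrt{M/(qT)}\},\qquad \operatorname{reg}(\hat\pi)\ge\tfrac1{32}\min\{1,\sqrt{M/(q_0T)}\}.$$

*(b) If $K\ge K_\kappa$, $M\ge4K^2$ and $q\le1/2$,*
$$\operatorname{vio}(\hat\pi)\ge c_\kappa K^{-\kappa}\min\{1,\sqrt{KM/(qT)}\}.$$

*(c) If, in addition to the conditions of (b), $q_0=1$ and $T\ge KM/q^2$,*
$$\operatorname{reg}(\hat\pi)+K^\kappa q\operatorname{vio}(\hat\pi)\ge c_\kappa(\ln K)^{-3/2}\sqrt{KM/T}.$$

Taking $\hat\pi=\pi_t$ for a uniformly random $t$ gives lower bounds on the expected cumulative quantities, equal to $T/3$ times those displayed.

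Part (a) is the bandit argument of [7], included for completeness. Its random outcomes can be realized by transitions to two private children with deterministic rewards and costs. This triples the number of edges, so Theorem 2 is tight up to logarithms on trees.

Parts (b) and (c) are new. By (b), for small $\epsilon$ and $\delta<1/3$, finding an $\epsilon$-safe policy takes $\Omega_\kappa(K^{1-2\kappa}M/(q\epsilon^2))$ rollouts. The logarithmic dependence on $K$ in the certification bound of [1] therefore cannot extend to planning. By (c), an algorithm with the violation rate of Theorem 2 must also pay $\sqrt K$ in regret, once $K^\kappa\sqrt q$ is small enough to outweigh the logarithms.

## 4 Conclusion and Future Work

Mix-MCTS controls regret and CVaR violation together, for every rollout budget. Its rates are minimax optimal up to logarithms on trees with deterministic edge rewards and costs, and for fixed $K$. In general they are optimal up to a further factor $K^{o(1)}$ in the range covered by Theorem 3.

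The results are statistical, and we report no experiments. The running time is exponential in $K$, and Appendix A.3 shows that even deciding feasibility is NP-hard when $K$ grows. The hard instances for large $K$ have $M\ge4K^2$ and depth proportional to $K$. We leave open the optimal dependence on $K$ for shallow graphs, and whether local UCT-style backups can attain these rates.

## A Proof

We use two concentration inequalities. Let $\hat P$ be the empirical law of $n$ independent samples from $P$, let $v$ take values in $[0,1]$, and let $x>0$. Bernstein's inequality and Theorem 1 of [17] state that
$$|\hat Pv-Pv|\le\sqrt{\frac{2x\operatorname{Var}_Pv}{n}}+\frac{2x}{3n},\qquad |\hat Pv-Pv|\le\sqrt{\frac{2x\operatorname{Var}_{\hat P}v}{n}}+\frac{3x}{n}\tag{4}$$
fail with probability at most $2e^{-x}$ and $3e^{-x}$, respectively.

### A.1 Proof of Theorem 1

We use Theorem 2, which is proved independently in A.2. Let $\iota=\ln(2(K+1)M/(q_*\epsilon\delta))$. Run Mix-MCTS with confidence parameter $\delta/3$, and with $T$ a sufficiently large constant multiple of $D\iota^2/(q_*\epsilon^2)$. Then $\mathcal R_T+\mathcal V_T\le\epsilon T/8$ with probability $1-\delta/3$. On that event at least half of the $\pi_t$ are *good*, meaning $\operatorname{reg}+\operatorname{vio}\le\epsilon/4$. Draw $m=\lceil\log_2(3/\delta)\rceil$ candidates uniformly and independently from $\pi_1,\dots,\pi_T$. With probability $1-\delta/3$ one of them is good.

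Put $\eta=\epsilon/16$. Evaluate each candidate on $n=\lceil2x/(q_*\eta^2)\rceil$ fresh rollouts, rounding each $Z_k$ down to a multiple of $\eta$. For $b$ on this grid, let $F$ and $\hat F$ be the true and empirical means of $(Z_k-b)_+$ for the rounded variable. Its variance is at most $F$. By (4) and a union bound, some $x=O(\iota)$ ensures, with probability $1-\delta/3$,
$$|\hat F-F|\le\eta F+\frac{2x}{\eta n}\le\eta(F+q_k)$$
for all candidates, all $k$ and all $b$. Hence
$$(1-\eta)(b+F/q_k)-\eta\le b+\hat F/q_k\le(1+\eta)(b+F/q_k)+\eta .$$
Minimize over $b$ and account for the rounding. Each empirical CVaR $\hat\rho_k$ is then within $\epsilon/4$ of $\rho_k$.

Keep the candidates with $\hat\rho_k\le\tau_k+\epsilon/2$ for all $k\ge1$, and return one with the smallest $\hat\rho_0$. A good candidate is kept and has $\hat\rho_0\le\tau_0+\epsilon/2$. So the output satisfies $\rho_k\le\tau_k+3\epsilon/4$ for all $k\ge0$. Validation uses $mn=O(\iota^2/(q_*\epsilon^2))$ rollouts. ∎

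### A.2 Proof of Theorem 2

The proof rests on four lemmas.

**Lemma 1 (Greedy mixtures dominate).** *In any model, for any policy $\pi$ and any $b\in\mathbb G^{K+1}$, there is $\mu$ such that $\mathbb E^{\pi_{b,\mu}}g_{k,b_k}\le\mathbb E^\pi g_{k,b_k}+1/T$ for all $k$.*

*Proof.* Let $g(\pi)=(\mathbb E^\pi g_{k,b_k})_k\in[-3,1]^{K+1}$. For $\lambda$ in the simplex, let $\lambda'\in\mathcal N$ be a nearest point. Backward induction is optimal among all history-dependent policies, so $\langle\lambda',g(\pi_{b,\lambda'})-g(\pi)\rangle\le0$. Therefore
$$\langle\lambda,g(\pi_{b,\lambda'})-g(\pi)\rangle\le4\|\lambda-\lambda'\|_1\le1/T.$$
Apply the minimax theorem to the finite game in which one player picks $\lambda'\in\mathcal N$ and the other picks $k$. ∎

**Lemma 2 (Change of model).** *Let $X_1,\dots,X_{H+1}\in[0,1]$ and $z_1,\dots,z_H\ge0$ be adapted to a filtration, with $X_1$ constant. Write $\mathbb E_h$ and $\operatorname{Var}_h$ for conditioning at time $h$. Suppose that $0<\eta\le1/6$ and*
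$$|\mathbb E_hX_{h+1}-X_h|\le\eta\operatorname{Var}_h(X_{h+1})+z_h\quad\text{for all }h.$$
*Then, with $w=\mathbb E\min\{1,\sum_hz_h\}$,*
$$|\mathbb EX_{H+1}-X_1|\le2\eta X_1+3w .$$

*Proof.* Let $\sigma$ be the first $h$ with $z_1+\dots+z_h>1$, or $H+1$ if there is none. This is a stopping time, and both $\mathbb E\sum_{h<\sigma}z_h$ and $\Pr(\sigma\le H)$ are at most $w$. Put
$$\Delta_h=\mathbb E_hX_{h+1}-X_h,\qquad A=\mathbb E\sum_{h<\sigma}|\Delta_h|,\qquad W=\mathbb E\sum_{h<\sigma}\operatorname{Var}_h(X_{h+1}).$$
Then $|\mathbb EX_\sigma-X_1|\le A$. Also
$$\operatorname{Var}_h(X_{h+1})=\mathbb E_hX_{h+1}^2-(X_h+\Delta_h)^2\le\mathbb E_hX_{h+1}^2-X_h^2+2|\Delta_h| .$$
Summing gives $W\le\mathbb EX_\sigma^2+2A\le X_1+3A$. The hypothesis now yields
$$A\le\eta W+w\le\eta X_1+A/2+w,$$
so $A\le2\eta X_1+2w$. Finally, $|\mathbb EX_{H+1}-\mathbb EX_\sigma|\le\Pr(\sigma\le H)\le w$. ∎

For a sample of size $n$ and a finite class $\mathcal W$ of $[0,1]$-valued functions, define the *deviation* $\zeta$ as the least $z\ge0$ such that
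$$|\hat Pv-Pv|\le\sqrt{\tfrac zn\min\{\operatorname{Var}_Pv,\operatorname{Var}_{\hat P}v\}}+\tfrac zn\qquad\text{for all }v\in\mathcal W .$$
For every $k$ and every $v\in\mathcal W$ this implies
$$|\hat Pv-Pv|\le\eta_k\min\{\operatorname{Var}_Pv,\operatorname{Var}_{\hat P}v\}+\phi_k(\zeta/n).\tag{5}$$
To see this, check the three branches of $\phi_k$. The left side is at most $1$. For $V\in[0,1]$ we have $\sqrt{zV}+z\le\eta_kV+2z/\eta_k$ and $\min\{1,\sqrt{zV}+z\}\le2\sqrt z$.

**Lemma 3 (One batch).** *Let $n\le T$, let $\mathcal W$ be fixed, and let $P$ have at most $B$ support points. Put $N=\min\{|\mathcal W|,(T+1)^B\}$. Then $\Pr(\zeta>6x)\le5Ne^{-x}$ for all $x$, and $\mathbb Ee^{\zeta/12}\le5N$.*

*Proof.* The tail bound is trivial for $x<1$, so let $x\ge1$. Round each function down to multiples of $1/T$. This leaves at most $N$ distinct functions on the support. It changes $|\hat Pv-Pv|$ and both standard deviations by at most $1/n$.

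Apply (4) to the rounded functions. Outside an event of probability $5Ne^{-x}$, every $v\in\mathcal W$ satisfies, with $V$ either of its two variances,
$$|\hat Pv-Pv|\le\sqrt{2xV/n}+(\sqrt{2x}+3x+1)/n\le\sqrt{6xV/n}+6x/n .$$
Integrating the tail gives $\mathbb Ee^{\zeta/12}\le\int_0^\infty\min\{1,5N/t^2\}\,dt=2\sqrt{5N}\le5N$. ∎

Let $I=\lfloor\log_2T\rfloor+1\le2\Lambda$. Draw batches $0,\dots,I-1$ of every edge in advance, and reveal the outcomes as the edge is played. This does not change the law of the run.

A *profile* is a vector $\mathbf n=(n_e)$ with entries in $\{0,1,2,4,\dots,2^{I-1}\}$. Every profile defines an empirical model $\hat{\mathcal M}_{\mathbf n}$, whether or not the algorithm reaches it. A *chain* is a sequence of $MI+1$ profiles that starts at zero and at each step moves one coordinate to its next value. There are at most $M^{MI}$ chains. The profiles $\mathbf n_1,\dots,\mathbf n_T$ used by the algorithm are nondecreasing, so they lie on one chain.

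Let $\mathcal F$ consist of all payoffs $f_{k,b}$ and $u_k$. For a model $\mathcal M$, let $V^{\mathcal M}_{b,\lambda,f}(s,\mathbf y)$ be the expectation in $\mathcal M$ of $f\in\mathcal F$ under that model's greedy policy $\pi_{b,\lambda}$, started at $(s,\mathbf y)$. Define a class of functions of the outcome of $e$ by
$$\mathcal W_e(\mathcal M)=\big\{(x,s')\mapsto V^{\mathcal M}_{b,\lambda,f}\big(s',\mathbf y\oplus(x,0)\big):\ b,\lambda,f,\mathbf y\big\}.$$
Since $\mathbf y$ is arbitrary, this class also covers updates with a bonus. Its size is at most $(MT+1)^{3K+3}(9T)^{K+1}(K+1)(MT+2)$. So for any union of at most $MI+1$ such classes, the number $N$ in Lemma 3 satisfies
$$\ln(5N)\le c_1d_e\Lambda .\tag{6}$$

Let $\zeta_{e,i}(\mathcal M)$ be the deviation of batch $i$ of $e$ on $\mathcal W_e(\mathcal M)$. For a chain $\Gamma$, put $\zeta_{e,i}(\Gamma)=\max_{\mathbf n\in\Gamma}\zeta_{e,i}(\hat{\mathcal M}_{\mathbf n})$. Let $\mathcal M^\circ$ be the model with the true laws and zero bonuses.

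**Lemma 4 (All batches).** *For suitable $c_0,c_2$, with probability at least $1-2\delta/3$ both of the following hold.*

1. *$\zeta_{e,i}(\mathcal M^\circ)\le L_e$ for all $e$ and $i$.*
2. *For every chain $\Gamma$ and every $1\le j\le I$,*
$$\sum_e\sum_{i=I-j}^{I-1}\big(\zeta_{e,i}(\Gamma)+L_e\big)\le c_2D\Lambda\,(j+\ln M).$$

*Proof.* The classes $\mathcal W_e(\mathcal M^\circ)$ are deterministic. Lemma 3, (6) and a union bound over the $MI$ batches give part 1 with probability $1-\delta/3$, for $c_0$ large.

For part 2, fix $\Gamma$ and $j$. Greedy policies and their values are computed backward, and the bonuses depend only on the profile. So for an edge $e$ in layer $h$, the class $\bigcup_{\mathbf n\in\Gamma}\mathcal W_e(\hat{\mathcal M}_{\mathbf n})$ is determined by the batches in layers $h+1,\dots,H$. Given those batches, the deviations in layer $h$ are independent, and Lemma 3 applies to each. Integrating out layer $1$, then layer $2$, and so on, we obtain
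$$\mathbb E\exp\Big(\frac1{12}\sum_e\sum_{i\ge I-j}\zeta_{e,i}(\Gamma)\Big)\le\exp(c_1jD\Lambda).$$
Apply Markov's inequality and a union bound over $\Gamma$ and $j$. With probability $1-\delta/3$, each double sum is at most
$$12\big(c_1jD\Lambda+MI\ln M+\ln(3I/\delta)\big).$$
Since $M\le D$, $I\le2\Lambda$ and $\sum_eL_e=c_0D\Lambda$, part 2 follows. ∎

We now prove the theorem on the event of Lemma 4.

**Step 1: optimism.** We show that at every $t$, problem (3) is feasible and its solution satisfies
$$U_k(b,\mu)\le\tau_k+\xi_k\qquad\text{for all }k=0,\dots,K.\tag{7}$$

Choose a feasible $\pi^\circ$ with $\rho_0(\pi^\circ)\le\tau_0+1/T$. Let $b^\circ_k\in\mathbb G$ minimize (1) for $\bar Z_k$ under $\pi^\circ$, and put $F_k^\circ=\mathbb E^{\pi^\circ}f_{k,b^\circ_k}$. Then
$$b_k^\circ+F^\circ_k/q_k\le\min\{1,\tau_k+2/T\},$$
and in particular $F_k^\circ\le q_k$. By Lemma 1 in $\mathcal M^\circ$, some mixture $\pi'$ of the greedy policies of $\mathcal M^\circ$ has $\mathbb E^{\pi'}f_{k,b_k^\circ}\le F_k^\circ+1/T$ for all $k$.

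Run one component of $\pi'$ in the current empirical model. It chooses actions from $(s_h,(y_h,0))$, ignoring the bonuses. Let $X_h$ be its value in $\mathcal M^\circ$ at that pair, for the payoff $f_{k,b_k^\circ}$. After termination keep $X_h$ constant and set $z_h=0$.

If edge $e$ is played at step $h$, then $X_h=P_ev$ and $\mathbb E_hX_{h+1}=\hat P_ev$ for some $v\in\mathcal W_e(\mathcal M^\circ)$. By (5) and part 1 of Lemma 4, Lemma 2 applies with $\eta=\eta_k$ and $z_h=\beta_k(e)$. For an untried edge its hypothesis is trivial, because $\beta_k(e)=1$. Here $\min\{1,\sum_hz_h\}=u_k$. Averaging over the components gives
$$\hat{\mathbb E}^{\pi'}g_{k,b_k^\circ}\le(1+2\eta_k)(F_k^\circ+1/T)\le F_k^\circ+2\eta_kq_k+\frac4{3T}.$$
Lemma 1 in the empirical model now provides $\mu^\circ$ with
$$U_k(b^\circ,\mu^\circ)\le\tau_k+\frac2T+2\eta_k+\frac7{3q_kT}\le\tau_k+\xi_k\qquad(k=0,\dots,K).$$
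So (3) is feasible, and its minimizer satisfies (7).

**Step 2: the selected policy.** At rollout $t$, for an edge with $n_e=2^i$, put
$$\psi_{t,k}(e)=\phi_k\big(\zeta_{e,i}(\hat{\mathcal M}_{\mathbf n_t})/2^i\big)+\beta_k(e).$$
For an untried edge put $\psi_{t,k}(e)=2$. These numbers are determined by the first $t-1$ rollouts. Let
$$Y_{t,k}=\min\Big\{1,\sum_{e\text{ played in rollout }t}\psi_{t,k}(e)\Big\},$$
and let $w_{t,k}$ be its conditional mean given those rollouts.

Run one component of $\pi_t$ under the true laws, and let $X_h$ be its *empirical* value for a payoff $f\in\mathcal F$. Now $X_h=\hat P_ev$ and $\mathbb E_hX_{h+1}=P_ev$ for some $v\in\mathcal W_e(\hat{\mathcal M}_{\mathbf n_t})$. By (5), Lemma 2 applies with $z_h=\psi_{t,k}(e)$. Averaging over the components,
$$|\mathbb E^{\pi_t}f-\hat{\mathbb E}^{\pi_t}f|\le2\eta_k\hat{\mathbb E}^{\pi_t}f+3w_{t,k}.\tag{8}$$

Take $f=u_k$. Since $\mathbb E^{\pi_t}u_k\le w_{t,k}$ and $2\eta_k\le1/3$, we get $\hat{\mathbb E}^{\pi_t}u_k\le6w_{t,k}$. Then (7) gives
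$$\hat{\mathbb E}^{\pi_t}f_{k,b_k}\le q_k(\tau_k-b_k+\xi_k)+18w_{t,k}.$$
Apply (8) to $f=f_{k,b_k}$, and use (1) and $\tau_k-b_k\le1$:
$$\begin{aligned}\rho_k(\pi_t)&\le\frac1T+b_k+\frac{\mathbb E^{\pi_t}f_{k,b_k}}{q_k}\\&\le\tau_k+\frac1T+2\eta_k+\frac43\xi_k+\frac{27w_{t,k}}{q_k}\ \le\ \tau_k+3\xi_k+\frac{27w_{t,k}}{q_k}.\end{aligned}\tag{9}$$
The error term is the same for all $k\ge1$. It therefore suffices to sum it for $k=0$ and, if $K\ge1$, for $k=1$.

**Step 3: summation.** Fix one of these indices and drop it from the notation. Put $\Psi=\sqrt{qTD\Lambda\ell}$. The claimed bound is $O(\Psi/q)$. If $\eta=1/6$, then $T\le6\Psi/q$ and there is nothing to prove. Otherwise
$$\Psi=qT\eta=D\Lambda\ell/\eta\ge D\Lambda .$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(w_{t'}/2-Y_{t'})$ is a supermartingale. So with probability at least $1-\delta/6$,
$$\sum_tw_t\le2\sum_tY_t+2\ln(6/\delta).\tag{10}$$

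Let $\Gamma$ be a chain containing the realized profiles, and put $a_{e,i}=\zeta_{e,i}(\Gamma)+L_e$. An edge is played at most once while untried, and at most $2^{i+1}$ times while $n_e=2^i$. In the latter case $\psi_t(e)\le2\phi(a_{e,i}/2^i)+1/(MT)$. Hence
$$\sum_tY_t\le1+2M+8\sum_{e,i}\min\big\{a_{e,i}/\eta,\ \sqrt{2^ia_{e,i}}\big\}.$$

By part 2 of Lemma 4 and $\ln M\le\ell$, the levels $i\ge I-\ell$ contribute $O(D\Lambda\ell/\eta)=O(\Psi)$. For a level $i=I-j$ with $j>\ell$ we have $2^i\le2^{1-j}T$. Cauchy–Schwarz and Lemma 4 give
$$\sum_e\sqrt{2^ia_{e,i}}\le\sqrt{2^{1-j}T\cdot M\cdot2c_2D\Lambda j}.$$
The sum over $j>\ell$ is $O(\sqrt{2^{-\ell}M\,TD\Lambda\ell})$. This is $O(\Psi)$, because $2^{-\ell}M\le q$.

Thus $\sum_tw_t=O(\Psi)$, and the error terms in (9) sum to
$$6\eta T+15/q+O(\Psi/q)=O(\Psi/q).$$
Lemma 4 and the two instances of (10) fail with total probability at most $\delta$. ∎

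### A.3 Proof of Theorem 3

In each construction one root action $a^*$, chosen uniformly, is special. Let $w$ be the probability that $\hat\pi$ plays $a^*$. We prove the bounds for a random instance, which implies them for some fixed instance. Notation introduced here is local to this subsection.

**Part (a).** Put $\epsilon=\frac18\min\{1,\sqrt{M/(qT)}\}$. Each of the $M$ actions has a Bernoulli cost with mean $q/2$, except that $a^*$ has mean $q(1/2-\epsilon)$. The threshold is $1/2-\epsilon$. Then $\operatorname{vio}(\hat\pi)=\epsilon(1-w)$.

Compare with the instance in which every mean is $q/2$. One play of $a^*$ contributes KL divergence at most $8q\epsilon^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbb Ew\le1/M+\sqrt{4q\epsilon^2T/M}\le1/2.$$
So $w\le3/4$ with probability at least $1/3$. For the regret bound, use the same variables as the loss $Z_0$, with $q_0$ in place of $q$.

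**Parts (b) and (c).** Let $r=\lceil2/\kappa\rceil$, and let $Q$ be the largest power of two with $2Q^r+1\le K$. Put $N=Q^r$. Choose $W\subset\mathbb F_Q$ of size $\lfloor Q/r\rfloor$, and put $J=W^r$ and $d=|J|$. For large $K$ we have $Q\le K^{\kappa/2}$, and $d$ is at least a constant, depending on $\kappa$, times $K$.

**Lemma 5 (Code).** *Every map $J\to\{0,1\}$ extends to a word $\mathbb F_Q^r\to\{0,1\}$ with even parity on every affine line.*

*Proof.* Interpolate the map by a polynomial of degree less than $|W|$ in each variable. Its total degree is at most $Q-2$. Since $\sum_{t\in\mathbb F_Q}t^i=0$ for $0\le i\le Q-2$, the polynomial sums to zero on every line. Compose it with an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that sends $1$ to $1$. ∎

**Lemma 6 (Matching moments).** *For each integer $L\ge1$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments of order below $2L$ agree, and for which*
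$$\gamma:=\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge\tfrac12L^{-3/2}.$$

*Proof.* Let $X\sim\mathrm{Bin}(2L,1/2)$. Take the laws of $(X-L)/L$ conditioned on the two parities of $X$. The difference of their integrals of a function $\varphi$ is
$$\pm\,2\cdot4^{-L}\sum_{i=0}^{2L}(-1)^i\binom{2L}i\varphi\Big(\frac{i-L}L\Big).$$
This is a finite difference of order $2L$, so it vanishes on polynomials of lower degree. The second difference of $i\mapsto|i-L|$ equals $2$ at the centre and $0$ elsewhere. So for $\varphi=|\cdot|$ the absolute value of the display is $4^{1-L}\binom{2L-2}{L-1}/L\ge\frac12L^{-3/2}$. Label the two laws accordingly. ∎

*The instance.* Put $p=2q$ in part (b) and $p=1$ in part (c), and let $\bar q=q/p\le1/2$. The root has $m$ actions, and action $a$ has a hidden vector $\theta_a\in[-1,1]^J$. Set
$$\epsilon=\min\big\{1,\sqrt{dm/(16pT)}\big\}.$$
With probability $1-p$, action $a$ ends the rollout with no reward or cost. Call the complementary event $E$. On $E$ the next state is a pair $(j,\sigma)$, where $j$ is uniform on $J$ and the label $\sigma\in\{0,1\}$ satisfies
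$$\Pr(\sigma=1\mid j)=(1+\epsilon\theta_{aj})/2 .$$

The agent then writes a word $\omega\in\{0,1\}^{\mathbb F_Q^r}$, one bit per step. It writes $\omega_j$ first, and then the other points, line by line through $j$. The last bit on each line is forced, so that the line has even parity. After the first step the state need only record $j$, $\omega_j$, the position and a running parity. This takes at most $4dN$ states and $8dN\le2K^2$ edges. Choose $m\ge M/2$ so that there are $M$ edges in total.

There is one cost for each pair $(v,i)\in\mathbb F_Q^r\times\{0,1\}$, with threshold $1/2$. It is charged only when $\omega_v$ is written. It equals $1/2$ if $\omega_v=i$, and is Bernoulli with mean $\bar q/2$ otherwise. We call these the *commitment costs*.

Let $\operatorname{err}(\pi)=\Pr(\omega_j\ne\sigma\mid E)$.

- In part (b) the reward is zero. One further cost, Bernoulli with mean $1/2$, is charged if $\omega_j\ne\sigma$. It equals $1$ with probability $q\operatorname{err}(\pi)$, so its CVaR is $\operatorname{err}(\pi)$. Its threshold is the number $\tau$ defined below.
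- In part (c) the reward is $\mathbf 1\{\omega_j=\sigma\}$.

Any unused cost coordinates are zero.

*The prior.* Take $L=\lceil\log_2(32d)\rceil$ in Lemma 6. Let $\tilde\nu_i$ be $\nu_i^{\otimes J}$ conditioned on $d^{-1}\sum_j|\theta_j|$ being within $\gamma/4$ of its mean. By Chebyshev's inequality, this conditioning changes the law by at most $4/(d\gamma^2)$ in total variation. Independently draw $\theta_{a^*}\sim\tilde\nu_1$, and $\theta_a\sim\tilde\nu_0$ for $a\ne a^*$.

Under action $a$, the least error of a predictor of $\sigma$ from $j$ is $\mathsf e_a=\frac12-\frac\epsilon{2d}\sum_j|\theta_{aj}|$. Put
$$\tau=\tfrac12-\tfrac\epsilon2\big(\mathbb E_{\nu_1}|\theta|-\gamma/4\big),\qquad\Delta=\epsilon\gamma/4 .$$
Then
$$\tau-\Delta\le\mathsf e_{a^*}\le\tau,\qquad\mathsf e_a\ge\tau+\Delta\quad(a\ne a^*).\tag{11}$$

*Safe policies commit to one word.* Fix a policy and let $s=\Pr(\omega_v=i\mid E)$. Evaluating (1) at $b=0,\frac12,1$ shows that the CVaR of cost $(v,i)$ is
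$$\frac12+\min\Big\{\frac s2\Big(\frac1{\bar q}-1\Big),\ \frac{1-s}4\Big\}.\tag{12}$$
This equals $1/2$ for $s\in\{0,1\}$. Consider the policy that plays $a^*$ and always writes the extension, given by Lemma 5, of the best predictor for $a^*$. It is feasible and has $\operatorname{err}\le\tau$.

Conversely, suppose $\operatorname{vio}(\pi)<1/8$. Let $\bar\omega_v$ be a most likely value of $\omega_v$ given $E$. For $s\le1/2$, the minimum in (12) is at least $\min\{s/(4\bar q),1/8\}$. Therefore
$$\Pr(\omega_v\ne\bar\omega_v\mid E)\le4\bar q\operatorname{vio}(\pi)\qquad\text{for every }v.\tag{13}$$

The lines through $j$, with $j$ removed, are disjoint, and there are $(N-1)/(Q-1)\ge N/Q$ of them. Let $\chi(j)$ be a majority value among the parities of $\bar\omega$ on these punctured lines. For the $j$ drawn in the rollout, the written word has parity $\omega_j$ on each of them. So if $\omega_j\ne\chi(j)$, the words $\omega$ and $\bar\omega$ differ in at least $N/(2Q)$ places. By (13) and Markov's inequality,
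$$\Pr(\omega_j\ne\chi(j)\mid E)\le8Q\bar q\operatorname{vio}(\pi).$$

The map $\chi$ is a fixed predictor, and $E$ is independent of the root action. If $\pi$ plays $a^*$ with probability $w$, then (11) shows that $\chi$ has error at least $\tau+\Delta(1-2w)$. Hence
$$[\operatorname{err}(\pi)-\tau]_++8Q\bar q\operatorname{vio}(\pi)\ge\Delta(1-2w).\tag{14}$$
Inequality (14) also holds when $\operatorname{vio}(\pi)\ge1/8$, because $\Delta\le Q\bar q$. In part (b) this follows from $\bar q=1/2$. In part (c) it follows from $\epsilon\le q$.

*The special action is hard to find.* Put $n=\lfloor16T/m\rfloor$, so that $np\epsilon^2/d\le1$. We compare the laws of the first $n$ outcomes of one root action under the priors $\nu_0^{\otimes J}$ and $\nu_1^{\otimes J}$.

Condition on which plays fall in $E$ and on their indices $j$. This information has the same law under both priors. Given it, the label sequences for different $j$ are independent. Suppose $j$ occurs $n_j$ times, and encode its labels as signs $s_1,\dots,s_{n_j}$. Their density with respect to the uniform law is $\mathbb E_\theta\prod_l(1+\epsilon\theta s_l)$. Expand the product and use Cauchy–Schwarz, Parseval's identity and Lemma 6. The total variation distance for this $j$ is at most
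$$\Big(\sum_{i\ge2L}\binom{n_j}i\epsilon^{2i}\Big)^{1/2}.$$
Since $n_j\sim\mathrm{Bin}(n,p/d)$, we have $\epsilon^{2i}\,\mathbb E\binom{n_j}i\le1/i!$. Summing over $j$ and applying Jensen's inequality bounds the total distance by
$$d\Big(\sum_{i\ge2L}\frac1{i!}\Big)^{1/2}\le d\,2^{1-L}\le\frac1{16}.$$
For the conditioned priors the distance is at most $1/16+8/(d\gamma^2)$.

Now run the algorithm, for at most $T$ rollouts, in the reference experiment where $\theta_{a^*}$ is also drawn from $\tilde\nu_0$. There the run is independent of $a^*$. So $\mathbb Ew=1/m$, and $a^*$ is played more than $n$ times with probability at most $T/(m(n+1))\le1/16$.

Couple the first $n$ outcomes of $a^*$ optimally in the two experiments, and use the same randomness for the other edges and for the algorithm. The runs agree unless this coupling fails or the reference run plays $a^*$ more than $n$ times. In the real experiment, therefore,
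$$\mathbb Ew\le\frac1m+\frac18+\frac8{d\gamma^2}\le\frac14$$
for $K\ge K_\kappa$. With probability at least $1/3$ we have $w\le3/8$, and then the right side of (14) is at least $\Delta/4$.

*Conclusion.* In part (b), $[\operatorname{err}-\tau]_+\le\operatorname{vio}$. So (14) gives
$$\operatorname{vio}(\hat\pi)\ge\frac{\Delta}{20Q}=\frac{\epsilon\gamma}{80Q}.$$
In part (c), the optimal reward is at least $1-\tau$, so $[\operatorname{err}-\tau]_+\le\operatorname{reg}$. Then (14) gives
$$\operatorname{reg}(\hat\pi)+8Qq\operatorname{vio}(\hat\pi)\ge\frac{\epsilon\gamma}{16}.$$
Both claims follow for large $K$ from $m\ge M/2$, $d=\Omega_\kappa(K)$, $Q\le K^{\kappa/2}$ and $\gamma=\Omega((\ln K)^{-3/2})$. ∎

**Remark (Computation).** The commitment costs also show that deciding feasibility is NP-hard when $K$ is part of the input, even with a known model. Given a 3-CNF formula, let the agent write one bit per variable, with $p=1$ and $q=1/2$. Add one cost per clause, charging $1/3$ for each false literal, with threshold $2/3$. A satisfying assignment gives a feasible policy. Conversely, by (13) a feasible policy writes one fixed assignment almost surely, and the clause constraints force that assignment to satisfy the formula.
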